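# Complete Maximal Surfaces and the Bernstein Property in Three-Dimensional Conformally Flat Pseudo-Spaces with a Lightlike Axis

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Calabi–Bernstein theorem, Conformally flat pseudo-space, Hardy inequality, Helicoidal surface, Maximal surface*

**2020 AMS:** *53C42, 53C50, 53C18, 35B53*

**Abstract**

We study maximal surfaces in three-dimensional conformally flat pseudo-spaces whose smooth conformal factor depends only on the lightlike coordinate $x_2-x_1$. Every connected maximal surface that is complete or properly embedded is shown to be an entire graph, described by a positive solution of a linear equation. We determine exactly the factors for which all entire maximal graphs are helicoidal, counting translation-invariant surfaces as helicoidal. The factor $\sqrt{x_2-x_1}$ is not among them. For this factor we classify the entire maximal graphs by measures on the circle, decide which are complete, and prove that the complete ones have negative curvature. Finally, the factor $(x_2-x_1)^a$ on $x_2>x_1$ admits a complete maximal surface if and only if $1/3\le a\le 2/3$.

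## 1. Introduction

A conformal change of a Lorentzian metric preserves the light cones, and hence the class of spacelike surfaces. It preserves neither completeness nor mean curvature. The global theory of maximal surfaces, that is, spacelike surfaces of zero mean curvature, may therefore differ greatly between conformally equivalent spaces. In the Minkowski space $\mathbb R^3_1$, the Calabi–Bernstein theorem says that complete maximal surfaces and entire maximal graphs are planes [1, 2].

Yerlikaya [3] and Sancı and Yerlikaya [4] construct helicoidal surfaces with prescribed curvatures in conformally flat pseudo-spaces. For a lightlike axis, the factor in [4] is $\lambda_p=\sqrt{x_2-x_1}$, and the resulting ordinary differential equations are integrated there only in special cases. This factor belongs to the family
$$g_\lambda=\frac{-dx_1^2+dx_2^2+dx_3^2}{\lambda(x_2-x_1)^2}.\tag{1.1}$$
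We ask how much is missed by imposing the symmetry. *For which factors (1.1) is every entire maximal graph helicoidal, and what are all the entire and all the complete maximal surfaces for $\lambda_p$?*

The closest earlier result is due to Pelegrín, Romero and Rubio [5, Theorem 4]. They prove that a complete maximal surface in a Lorentzian 3-manifold with a parallel lightlike vector field is totally geodesic, provided that the timelike convergence condition holds. For (1.1) this condition means that $\lambda$ is convex, which excludes $\lambda_p$.

In this study, we answer both questions with no curvature or growth assumption on $\lambda$. Theorems 3.2 and 3.3 reduce the global problem to the positive solutions of one linear equation. Theorem 3.5 gives a necessary and sufficient condition for all entire maximal graphs to be helicoidal, in the sense of Section 2.2. Theorem 3.7 is the classification for $\lambda_p$, and Theorem 3.10 decides which power factors admit complete maximal surfaces.

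Several ingredients are known. The local linearization is the spacelike form of the light-cone gauge for strings in plane waves [6], and the equation for $\phi$ in (3.3) is identity (18) of [5] in conformal coordinates. Our contribution to the reduction is that these coordinates are global. Positive solutions on product domains were studied by Murata [7] and Ancona [8], whose work distinguishes separated solutions from solutions attached to an end of one factor. We do not know an earlier statement of the explicit criterion needed here. We prove it directly, using a differential inequality of Li–Yau type [9], a maximum principle of Omori–Yau type, and the standard capacity argument for parabolicity.

## 2. Preliminaries

### 2.1. Basic Notations

Put $s=x_2-x_1$, $t=x_1+x_2$ and $x=x_3$. Let $J$ be an open interval and let $\lambda:J\to(0,\infty)$ be smooth. We write $\mathbb F_\lambda$ for the region $s\in J$ with the metric $g_\lambda=\lambda^{-2}(ds\,dt+dx^2)$. Surfaces are smooth, connected and without boundary. An *entire graph* is a surface $t=F(s,x)$ with $F$ defined on all of $J\times\mathbb R$.

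With $w$ an auxiliary variable, we set
$$m=\frac1{4\lambda^4},\qquad du=\sqrt m\,ds,\qquad q=-4\lambda^3\lambda'',\qquad L=\partial_s^2+m\,\partial_w^2,\qquad \Delta=\partial_u^2+\partial_w^2 .\tag{2.1}$$
Let $I=u(J)$. Since $\partial_u=2\lambda^2\partial_s$, every function $f(s,w)$ satisfies
$$(\Delta-q)(f/\lambda)=\frac{Lf}{m\lambda}.\tag{2.2}$$

The metric $g_\lambda=2\,du\,dt+\lambda^{-2}dx^2$ is a plane wave with Ricci tensor $-q\,du^2$. For $\lambda_p=\sqrt s$ on $(0,\infty)$ we take $u=\frac12\log s$, so that $I=\mathbb R$ and $q=1$. Thus $\mathbb F_{\lambda_p}$ is one of the symmetric spaces of Cahen and Wallach [10].

### 2.2. The Isometries and the Helicoidal Surfaces

For every $\lambda$, the maps
$$(s,t,x)\mapsto(s,\ t-2ax-a^2s+c,\ x+as+b)\tag{2.3}$$
are isometries, and the maps $(s,t,x)\mapsto(s,c^2t,cx)$ with $c>0$ are homotheties. The Killing fields of the group (2.3) are
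$$(\alpha s+\beta)\,\partial_x+(\gamma-2\alpha x)\,\partial_t .\tag{2.4}$$
If $\alpha\ne0$, this field generates a screw motion about a lightlike line parallel to $(1,1,0)$. The screw motions of [4] are those with $\beta=0$. The limiting case $\alpha=0$ gives translations.

We call a surface *helicoidal* if it is tangent to a nonzero field (2.4). We say that $\mathbb F_\lambda$ has the *Bernstein property* if all its entire maximal graphs are helicoidal.

### 2.3. Some Facts on Linear Equations

We use the maximum principle, Harnack's inequality and interior estimates [11], together with three known results.

**Lemma 2.1** ([12, Chapter XI, §9]). *Let $\chi_1,\chi_2$ be positive solutions of $\chi''=p\chi$ near an end $s_*$ of $J$, with $\chi_1/\chi_2\to0$ at $s_*$. If $p,\tilde p$ are continuous and $|\tilde p-p|\chi_1\chi_2$ is integrable near $s_*$, then $\chi''=\tilde p\chi$ has solutions $\tilde\chi_1,\tilde\chi_2$ with $\tilde\chi_j/\chi_j\to1$ at $s_*$.*

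Following Feller's terminology, we call a finite end $s_*$ *natural* if $|s-s_*|\,m$ is not integrable near it. We call an infinite end *natural* if $|s|\,m$ is not integrable near it. Equivalently, $m\ell_1\ell_2$ is not integrable near $s_*$, where $\ell_1,\ell_2$ are any affine functions that are positive near $s_*$ and satisfy $\ell_1/\ell_2\to0$.

**Lemma 2.2** ([12, Chapter XI, §6], [13, §2]). *Let $k>0$. The equation $\chi''+k^2m\chi=0$ has a positive solution on $J$ if and only if*
$$\int_J\eta'^2\,ds\ \ge\ k^2\int_Jm\,\eta^2\,ds\qquad\text{for all }\eta\in C_c^\infty(J).\tag{2.5}$$

We say that *the Hardy inequality holds* if (2.5) is true for some $k>0$.

**Lemma 2.3** ([14], [13, Example 2.14]). *The positive solutions of $\Delta\phi=\phi$ on $\mathbb R^2$ are the functions*
$$\phi_\mu(z)=\int_{S^1}e^{\langle z,\omega\rangle}\,d\mu(\omega),\qquad z=(u,w),\quad\omega=(\omega_1,\omega_2),$$
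*where $\mu$ is a nonzero finite positive Borel measure.*

The measure is unique, because its moments are the derivatives of $\phi_\mu$ at the origin.

## 3. Results

We begin with the local description. A spacelike surface is transversal to the lightlike field $\partial_t$, so it is locally a graph $t=F(s,x)$. Its induced metric is
$$\lambda^{-2}\Big(W^2ds^2+\big(dx+\tfrac12F_x\,ds\big)^2\Big),\qquad W=\sqrt{F_s-\tfrac14F_x^2}>0 .$$
The Euler–Lagrange equation of the area $\iint\lambda^{-2}W\,ds\,dx$ is
$$\partial_s\Big(\frac{\sqrt m}{W}\Big)=\partial_x\Big(\frac{\sqrt m\,F_x}{2W}\Big).\tag{3.1}$$

Put $h=W/\sqrt m$. The form $h^{-1}(dx+\frac12F_x\,ds)$ is defined on the whole surface, and (3.1) says that it is closed. Write it locally as $dw$. In the coordinates $(s,w)$ we have $x_w=h$ and $x_s=-F_x/2$, and therefore
$$dt=(m\,x_w^2-x_s^2)\,ds-2x_sx_w\,dw.\tag{3.2}$$
The right side is closed exactly when $x_w\,Lx=0$. Hence $Lx=0$.

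Conversely, let $Lx=0$ and $x_w>0$, and define $t$ by (3.2). The resulting graph has $F_x=-2x_s$ and $W=\sqrt m\,x_w$. The form above then equals $dw$, so the graph is maximal.

Differentiating $Lx=0$ in $w$ and using (2.2), we obtain, with $\phi=h/\lambda$,
$$Lh=0,\qquad\Delta\phi=q\phi,\qquad\text{induced metric}=\phi^2(du^2+dw^2).\tag{3.3}$$
The next lemma helps to make this description global.

**Lemma 3.1.** *Let $R$ be an open rectangle with compact closure in $J\times\mathbb R$, let $\Gamma$ be an open segment of $\partial R$, and let $B$ be a bounded smooth vector field on $R$. Let $O\subset R$ be open and nonempty. Then no solution $f\ge0$ of $Lf+B\cdot\nabla f=0$ in $O$ tends to $+\infty$ at every point of $\partial O\cap(R\cup\Gamma)$.*

*Proof.* By [11, Theorem 6.13], the same equation has a solution $f_0\in C(\overline R)\cap C^2(R)$ whose boundary values are nonnegative, not identically zero, and zero off $\Gamma$. The strong maximum principle gives $f_0>0$ in $R$. If $f$ were as described, then for every $N$ the function $f-Nf_0$ would have a nonnegative lower limit at each point of $\partial O$. Hence $f\ge Nf_0$ in $O$ for all $N$, which is impossible. □

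**Theorem 3.2.** *On an entire maximal graph in $\mathbb F_\lambda$, the map $(s,w)$ is a diffeomorphism onto $J\times\mathbb R$. Thus $h$ is a positive solution of $Lh=0$ on $J\times\mathbb R$, and it satisfies*
$$\int_0^\infty h(s,w)\,dw=\int_{-\infty}^0h(s,w)\,dw=\infty\qquad(s\in J).\tag{3.4}$$
*Conversely, every positive solution satisfying (3.4) comes from an entire maximal graph, which is unique up to the isometries (2.3).*

*Proof.* The graph is simply connected, so $w=w(s,x)$ is globally defined. Since $w_x=1/h>0$, the map $(s,w)$ is a diffeomorphism onto an open set $\Omega$.

Suppose that $w_+=\sup_xw(s_0,x)$ is finite for some $s_0$. Let $R=(s_0,s_0+\delta)\times(w_+-\delta,w_++\delta)$, where $\delta$ is so small that $s_0+\delta\in J$ and $w(s,0)<w_+-\delta$ on $[s_0,s_0+\delta]$. Let $\Gamma$ be the upper half of the left side of $R$, and put $O=\Omega\cap R$. Then $O$ is nonempty and $x>0$ on $O$.

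No point of $\partial O\cap(R\cup\Gamma)$ lies in $\Omega$. At such a point $x\to+\infty$, because a sequence approaching it with $x$ bounded would have a subsequence converging on the graph. This contradicts Lemma 3.1 with $B=0$. The infimum of $w$ is treated in the same way. So $\Omega=J\times\mathbb R$, and (3.4) expresses that $x$ takes all real values for each $s$.

Conversely, given $h$, the solutions of $Lx=0$ with $x_w=h$ are
$$x=\int_0^wh(s,w')\,dw'+x_0(s),\qquad x_0''=-m\,h_w(s,0).$$
By (3.4), the map $(s,w)\mapsto(s,x)$ is a diffeomorphism of $J\times\mathbb R$, so (3.2) defines an entire maximal graph. The only freedom is to add $as+b$ to $x$ and to choose the integration constant in (3.2). These changes are the maps (2.3). □

**Theorem 3.3.** *A maximal surface in $\mathbb F_\lambda$ that is complete and immersed, or properly embedded, is an entire graph.*

*Proof.* **The complete case.** On the universal cover $\widetilde\Sigma$ of the surface $\Sigma$, the map $z=(u,w)$ is a local diffeomorphism into $S=I\times\mathbb R$. Fix $p\in\widetilde\Sigma$. Let $D\subset S$ be the largest open disc centred at $z(p)$ that carries a branch $\iota$ of $z^{-1}$ through $p$. We show that $D$ cannot have compact closure in $S$.

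Suppose that it does. Let $\rho$ be its radius, let $Q=\max_{\overline D}|q|$, and fix $\zeta\in\partial D$. For $\tau<\rho/2$, let $A(\tau)$ be the mean of $\phi\circ\iota$ on the circle of radius $\tau$ about the midpoint of $z(p)$ and $\zeta$. By (3.3) we have $(\tau A')'\le Q\tau A$, whence
$$A(\tau)\le A(0)+Q\rho\int_0^\tau A .$$
By Gronwall's inequality, $A$ is bounded. By Fatou's lemma, $\phi\circ\iota$ is integrable on the limiting circle, which touches $\partial D$ only at $\zeta$.

So $\iota$ maps this circle, with $\zeta$ removed, to a curve of finite length. By completeness the curve has an endpoint $p_\zeta$, and $z(p_\zeta)=\zeta$. The local inverse of $z$ at $p_\zeta$ is defined on a small disc $D_\zeta$ about $\zeta$. It agrees with $\iota$ at a point, and hence on the connected set $D\cap D_\zeta$. Two discs $D_\zeta$ that meet also meet inside $D$, so these inverses are compatible. Thus $\iota$ extends to a larger disc, a contradiction.

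Every branch therefore extends to the largest disc in $S$ with the same centre. It follows that $z$ is a covering of $S$, and hence a diffeomorphism. Vertical half-lines have infinite length, which is (3.4). Consequently $(s,x):\widetilde\Sigma\to J\times\mathbb R$ is a diffeomorphism. It factors through $\Sigma$, so $\Sigma=\widetilde\Sigma$ is an entire graph.

**The properly embedded case.** Since $\mathbb F_\lambda$ is simply connected, $\Sigma$ separates it. All future-directed causal curves cross $\Sigma$ transversally and from the same side, so each meets it at most once. The region $s\in J$ is convex, and therefore any two distinct points of $\Sigma$ satisfy
$$(s-s')(t-t')+(x-x')^2>0.\tag{3.5}$$
Thus $\Sigma$ is a graph over an open subset of $J'\times\mathbb R$, where $J'=s(\Sigma)$ is an open interval. Applying (3.5) with fixed points of smaller and of larger $s$, we see that $t$ is bounded over each compact subset of $J'\times\mathbb R$. Since $\Sigma$ is closed, the domain of the graph is all of $J'\times\mathbb R$. By Theorem 3.2 applied to $J'$, the coordinates $(s,w)$ also range over $J'\times\mathbb R$.

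It remains to show that $J'=J$. Otherwise, after replacing $(s,t)$ by $(-s,-t)$ and $\lambda(s)$ by $\lambda(-s)$ if necessary, $s_*=\sup J'$ lies in $J$. After a translation, $\Sigma$ contains a point $(s_0,0,0)$. Choose $s_0<s_1<s_2<s_*$, and on $s_2\le s<s_*$ put
$$r=\frac1{s-s_1},\qquad V=t+rx^2,\qquad P=x_s-rx .$$
By (3.5), $V\ge cx^2$ for some $c>0$. If $V$ stayed bounded along a sequence with $s\to s_*$, then so would $x$ and $t$, and $\Sigma$ would contain a point with $s=s_*$. Hence $V\to+\infty$ uniformly as $s\to s_*$.

From (3.2) and $Lx=0$ we compute
$$V_s=mh^2-P^2,\qquad V_w=-2hP,\qquad LV=m'h^2+2r(mh^2+P^2).$$
In particular $V_s^2+mV_w^2=(mh^2+P^2)^2>0$. So the field $B=-(LV)\nabla V/|\nabla V|^2$ is smooth and bounded on $R=(s_2,s_*)\times(0,1)$, and $LV+B\cdot\nabla V=0$. This contradicts Lemma 3.1, with $O=R$ and $\Gamma$ the right side of $R$. □

Next, we identify the helicoidal surfaces in this description.

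**Lemma 3.4.** *An entire maximal graph is helicoidal if and only if $h_w=0$. Up to (2.3), these graphs are*
$$F(s,x)=\int m\,(\alpha s+\beta)^2\,ds-\frac{\alpha x^2}{\alpha s+\beta},\qquad h=\alpha s+\beta>0\ \text{ on }J.\tag{3.6}$$
*Consequently, $\mathbb F_\lambda$ has the Bernstein property if and only if every positive solution of $Lh=0$ on $J\times\mathbb R$ is independent of $w$.*

*Proof.* Since $F_x=-2x_s$, tangency to (2.4) means
$$(\alpha s+\beta)x_s-\alpha x=-\gamma/2.\tag{3.7}$$
For a nonzero field this forces $(\alpha,\beta)\ne(0,0)$. Differentiating in $s$ gives $x_{ss}=0$, and so $mh_w=0$.

Conversely, if $h_w=0$, then $h=\alpha s+\beta$ and $x=hw+as+b$, so the left side of (3.7) is constant. Integrating (3.2) with $a=b=0$ gives (3.6).

The last assertion follows from Theorem 3.2, because $1+h$ satisfies (3.4) for every positive solution $h$. □

We can now answer the first question.

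**Theorem 3.5.** *The space $\mathbb F_\lambda$ has the Bernstein property if and only if at least one of the following holds.*

**(a)** *Both ends of $J$ are natural, and the Hardy inequality fails.*

**(b)** *$J=\mathbb R$ and $\displaystyle\int_1^\infty\frac{dr}{\sqrt{rM(r)}}=\infty$, where $\displaystyle M(r)=\int_{-r}^rm\,ds$.*

*Proof.* We use the last assertion of Lemma 3.4. Fix $s_0\in J$. When $J=\mathbb R$, take $s_0=0$ and put
$$r_n=2^n,\qquad l_n=\sqrt{r_nM(r_n)},\qquad a_n=r_n/l_n\qquad(n\ge0).$$
By Cauchy condensation, the integral in (b) diverges exactly when $\sum a_n=\infty$.

**Sufficiency of (a).** Let $h>0$ solve $Lh=0$. The operator $L$ commutes with translations in $w$. By Harnack's inequality and interior estimates, there is therefore a constant $c$ such that $h$ and its first two derivatives are $O(e^{c|w|})$, locally uniformly in $s$.

For $\nu>c$, the convolution of $h$ in $w$ with $\frac\nu\pi\operatorname{sech}\nu w$ is a positive solution, and it tends to $h$ as $\nu\to\infty$. It suffices to treat these convolutions. Since $|\operatorname{sech}'|$ and $|\operatorname{sech}''|$ are at most $\operatorname{sech}$, we may assume that
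$$|h_w|\le\nu h,\qquad|h_{ww}|\le\nu^2h.\tag{3.8}$$

Put $\sigma=\log h$ and $Z=-\sigma_{ww}$. By (3.8), $Z$ is bounded. We shall prove that $Z\le0$. Consider the elliptic operator
$$\mathcal Af=\frac{L(hf)}{mh}=\frac{f_{ss}+2\sigma_sf_s}{m}+f_{ww}+2\sigma_wf_w .$$
Differentiating $m^{-1}(\sigma_{ss}+\sigma_s^2)+\sigma_{ww}+\sigma_w^2=0$ twice in $w$ gives
$$\mathcal AZ=2m^{-1}\sigma_{sw}^2+2Z^2\ge2Z^2.\tag{3.9}$$

To build a barrier, let $H(s)=h(s,0)$, so that $|H''|\le\nu^2mH$. Let $\psi$ solve
$$(H^2\psi')'=mH^2\psi,\qquad\psi(s_0)=1,\qquad\psi'(s_0)=0 .$$
Then $\psi\ge1$, and $\psi$ increases towards each end. We claim that it tends to infinity there.

Suppose that $\psi$ is bounded at the right end $s_*$, and put $\tau(s)=\int_s^{s_*}H^{-2}$. We have $\psi'\ge H^{-2}\int_{s_0}^smH^2$ for $s>s_0$. By Fubini's theorem, $\tau$ is finite and $mH^2\tau$ is integrable near $s_*$. The functions $H\tau$ and $H$ solve $\chi''=(H''/H)\chi$. Lemma 2.1 with $\tilde p=0$ therefore gives affine functions $\ell_1\sim H\tau$ and $\ell_2\sim H$. Then $m\ell_1\ell_2$ is integrable near $s_*$, contrary to (a). The left end is treated in the same way.

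Now let $U=H\psi\cosh(2\nu w)/h$. Since $(H\psi)''=(H''/H+m)H\psi$ and $h\le He^{\nu|w|}$, we have
$$\mathcal AU\le(5\nu^2+1)U,\qquad U\ge\tfrac12\psi(s)\,e^{\nu|w|}.$$
Hence, for $\varepsilon>0$, the function $Z-\varepsilon U$ attains its maximum at a point $p_\varepsilon$. As $\varepsilon\to0$ the maximum tends to $\sup Z$, so $Z(p_\varepsilon)\to\sup Z$ and $\varepsilon U(p_\varepsilon)\to0$. By (3.9),
$$2Z(p_\varepsilon)^2\le\mathcal AZ(p_\varepsilon)\le\varepsilon\,\mathcal AU(p_\varepsilon)\le(5\nu^2+1)\,\varepsilon U(p_\varepsilon)\longrightarrow0 .$$
Thus $Z\le0$, which means that $\sigma_w$ is nondecreasing in $w$.

Let $k(s)=\lim_{w\to\infty}\sigma_w$, which is finite by (3.8). A subsequence of $h(s,w+n)/h(s_0,n)$ converges in $C^2_{\rm loc}$ to a positive solution, necessarily of the form $e^{k(s)w}\chi(s)$. Applying $L$ gives
$$k'^2\chi\,w^2+(k''\chi+2k'\chi')\,w+\chi''+k^2m\chi=0 .$$
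So $k$ is constant and $\chi''+k^2m\chi=0$. The Hardy inequality fails, so Lemma 2.2 gives $k=0$. In the same way $\sigma_w\to0$ as $w\to-\infty$. Since $\sigma_w$ is monotone, it vanishes.

**Sufficiency of (b).** Write $\mathcal E(\zeta)=\iint(\zeta_s^2+m\zeta_w^2)$. For a positive solution $h$, the function $\sigma=\log h$ satisfies $L\sigma=-(\sigma_s^2+m\sigma_w^2)$. Multiply this by $\zeta^2$, where $\zeta$ is Lipschitz with compact support. Integration by parts and the Cauchy–Schwarz inequality give
$$\iint\zeta^2(\sigma_s^2+m\sigma_w^2)\le4\,\mathcal E(\zeta).\tag{3.10}$$

Let $Q_n=[-r_n,r_n]\times[-l_n,l_n]$. Since $l_n\ge\sqrt2\,l_{n-1}$, there is a Lipschitz function $\zeta_n$, equal to $1$ on $Q_{n-1}$ and to $0$ off $Q_n$, with $|\partial_s\zeta_n|\le2/r_n$ and $|\partial_w\zeta_n|\le4/l_n$. It satisfies $\mathcal E(\zeta_n)\le48/a_n$. Put
$$\zeta=\sum a_n\zeta_n\Big/\sum a_n,$$
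with both sums taken over $N<n\le N'$. Then $\zeta=1$ on $Q_N$. The gradients of the $\zeta_n$ have essentially disjoint supports, so $\mathcal E(\zeta)\le48/\sum a_n$. This tends to zero as $N'\to\infty$. By (3.10), $h$ is constant.

**Necessity.** Assume that neither (a) nor (b) holds. If the Hardy inequality holds, Lemma 2.2 supplies a positive solution $e^{kw}\chi(s)$ that depends on $w$, and we are done. Otherwise some end is not natural. After a reflection we may assume that it is the right end $s_*$.

For $a\in J$ with $a<s_0$ and for $0\le\xi\le1$, let $\chi^a_\xi$ solve
$$\chi''=\xi^2m\chi,\qquad\chi(a)=0,\qquad\chi(s_0)=1 .$$
It is increasing and convex on $[a,s_*)$. Its slope at $s_0$ is at least $1/(s_0-a)$. This slope decreases when $a$ decreases, because distinct solutions meet at most once.

Hence, as $a\to\inf J$, the functions $\chi_\xi^a$ converge to a nonnegative, nondecreasing, convex solution $\chi_\xi$ on $J$. The $\chi_\xi$ and their first two derivatives are locally bounded, uniformly in $\xi$. Put $p(\xi)=\chi_\xi'(s_0)$.

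We claim that $1/p$ is integrable on $(0,1)$ if $s_*=\infty$. When $\inf J$ is finite, this follows from $p\ge1/(s_0-\inf J)$. When $J=\mathbb R$, put $M^-(r)=\int_{-r}^0m$. Convexity gives $\chi_\xi\ge1-pr$ on $[-r,0]$, so
$$p\ge\xi^2\int_{-r}^0m\chi_\xi\ge\xi^2(1-pr)M^-(r),\qquad\text{and hence}\qquad\frac1p\le r+\frac1{\xi^2M^-(r)} .$$
The right end is not natural, so $m$ is integrable on $(0,\infty)$ and $M\le CM^-$ on $[1,\infty)$. It follows that $1/p(\xi)\le(1+C)r_n$ whenever $\xi\ge1/l_n$. Since (b) fails,
$$\int_0^1\frac{d\xi}{p(\xi)}\le(1+C)\Big(1+\sum_{n\ge1}\frac{r_n}{l_{n-1}}\Big)=(1+C)\Big(1+2\sum_{n\ge0}a_n\Big)<\infty .$$

For $s_0<b<s_*$, consider on $[a,b]\times\mathbb R$ the function
$$\int_0^1(1-\xi)\cos(\xi w)\,\frac{\chi^a_\xi(s)}{\chi^a_\xi(b)}\,d\xi.\tag{3.11}$$
It is annihilated by $L$. It vanishes at $s=a$ and equals $(1-\cos w)/w^2\ge0$ at $s=b$. An integration by parts shows that it tends to zero uniformly as $|w|\to\infty$. By the maximum principle it is nonnegative. Letting $a\to\inf J$, we see that (3.11) remains nonnegative for $s\le b$ when $\chi^a_\xi$ is replaced by $\chi_\xi$.

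Let $d(b)=1$ if $s_*<\infty$, and $d(b)=b-s_0$ if $s_*=\infty$. Since $s_*$ is not natural, Lemma 2.1 shows that $\chi_\xi(b)/d(b)$ has a finite limit $c(\xi)$ as $b\to s_*$. Moreover, $d(b)/\chi_\xi(b)$ is at most $1$ in the first case and at most $1/p(\xi)$ in the second. We multiply by $d(b)$ and let $b\to s_*$. By dominated convergence, $1/c$ is integrable and
$$f(s,w)=\int_0^1(1-\xi)\cos(\xi w)\,\frac{\chi_\xi(s)}{c(\xi)}\,d\xi$$
is a nonnegative solution on $J\times\mathbb R$. We have $f(s_0,0)>0$, while $f(s_0,w)\to0$ as $w\to\infty$ by the Riemann–Lebesgue lemma. Hence $1+f$ is a positive solution that depends on $w$. □

**Example 3.6.** Theorem 3.5 gives the following.

1. Let $J=\mathbb R$. The Hardy inequality always fails, as one sees by dilating a test function. If $\lambda$ is bounded above, then (a) holds. If $\lambda$ is bounded away from zero, then (b) holds. In either case the entire maximal graphs are, up to (2.3), the cylinders $t=c\int\lambda^{-4}ds$ with $c>0$. For $\lambda=1$ these are the spacelike planes.

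2. Let $J=\mathbb R$, and let $\lambda$ be comparable to $|s|^{a_\pm}$ at $\pm\infty$. The Bernstein property fails exactly when one exponent exceeds $1/2$ and the other is negative.

3. Let $J=(0,\infty)$. For $\lambda_p=\sqrt s$ we have $m=1/(4s^2)$, and (2.5) with $k=1$ is the classical inequality of Hardy. So the Bernstein property fails. Now let $\lambda=\varepsilon(s)\sqrt s$, where $\varepsilon$ is smooth, positive, bounded and tends to zero at infinity, however slowly. Both ends are natural, and dilating a test function shows that the Hardy inequality fails. So the Bernstein property holds, and $\lambda_p$ is a borderline factor.

We turn to the second question, so now $\lambda=\lambda_p$ and $s=e^{2u}$. An isometry (2.3) followed by a homothety takes any entire maximal graph to one with
$$F(1,0)=F_x(1,0)=0,\qquad F_s(1,0)=\tfrac14 .$$
We call such a graph *normalized*, and we choose $w=0$ at its base point $(s,x)=(1,0)$.

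A probability measure $\mu$ on $S^1$ is called *admissible* unless both of the following hold: it is concentrated on one of the open half-circles $\omega_2>0$ and $\omega_2<0$, and $\int|\omega_2|^{-1}d\mu<\infty$. We write $C_\mu$ for the convex hull of the support of $\mu$.

**Theorem 3.7.** *The normalized entire maximal graphs in $\mathbb F_{\lambda_p}$ correspond bijectively to the admissible probability measures on $S^1$. The graph $\Sigma_\mu$ is given by*
$$s=e^{2u},\qquad x=e^u\int_{S^1}\frac{e^{u\omega_1+w\omega_2}-\cosh u-\omega_1\sinh u}{\omega_2}\,d\mu(\omega),\tag{3.12}$$
*together with (3.2) and $t=0$ at $z=0$. The integrand is read as $we^{u\omega_1}$ when $\omega_2=0$. The induced metric is $\phi_\mu^2|dz|^2$, and the following hold.*

**(i)** *$\Sigma_\mu$ is complete if and only if $\int_0^\infty\min_{|z|\le r}\phi_\mu(z)\,dr=\infty$. In particular, it is complete if $0$ is an interior point of $C_\mu$, and incomplete if $0\notin C_\mu$.*

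**(ii)** *$\Sigma_\mu$ is helicoidal if and only if $\mu$ is supported in $\{(1,0),(-1,0)\}$.*

**(iii)** *The principal curvatures at the base point are $\pm\left|\int\omega\,d\mu\right|$. Their absolute value is at most $1$, and this bound is attained.*

**(iv)** *The point masses at $(\pm1,0)$ give flat, incomplete surfaces. Every other $\Sigma_\mu$ has Gaussian curvature $K<0$ everywhere and infinite total curvature. More precisely,*
$$\lim_{r\to\infty}\frac1r\int_{|z|<r}|K|\,dA=\operatorname{perimeter}(C_\mu),$$
*where the perimeter of a segment is twice its length.*

*Every complete maximal surface in $\mathbb F_{\lambda_p}$ is one of the $\Sigma_\mu$, up to an isometry and a homothety.*

*Proof.* By Theorem 3.2, a normalized graph gives a positive solution of $\Delta\phi=\phi$ on $\mathbb R^2$ with $\phi(0)=1$. By Lemma 2.3, $\phi=\phi_\mu$ for a unique probability measure $\mu$.

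The ratio $\phi_\mu(u,w)/\phi_\mu(0,w)$ lies between $e^{-|u|}$ and $e^{|u|}$, so (3.4) need only be checked at $u=0$. By Fubini's theorem, $\int_0^\infty\phi_\mu(0,w)\,dw$ equals $\int|\omega_2|^{-1}d\mu$ if $\mu$ is concentrated on $\omega_2<0$, and is infinite otherwise. The other half-line is symmetric. Thus (3.4) is equivalent to admissibility.

The normalization requires $x=x_s=t=0$ at $z=0$, which removes the freedom (2.3). By (2.2), the function (3.12) satisfies $Lx=0$. It also has $x_w=e^u\phi_\mu$, and $x=x_s=0$ at $z=0$. This proves the correspondence. The final assertion of the theorem follows from Theorem 3.3.

(i) Let $n(r)=\min_{|z|\le r}\phi_\mu$, which is nonincreasing. A path from $0$ to the circle $|z|=R$ has length at least $\int_0^Rn$. So divergence of the integral implies completeness.

Suppose that the integral converges, and let $z_j$ minimize $\phi_\mu$ on $|z|\le2^j$. Since $\phi_\mu$ is convex, it is at most $n(2^j)$ on the segment $[z_j,z_{j+1}]$. This segment therefore has length at most $3\cdot2^jn(2^j)$, and these numbers have a finite sum. So $(z_j)$ is a Cauchy sequence for the induced metric. It has no limit, because $\phi_\mu(z_j)\to0$.

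If $0$ is interior to $C_\mu$, the convex function $\phi_\mu$ tends to infinity on every ray, and so it has a positive minimum. If $0\notin C_\mu$, it decays exponentially along some ray.

(ii) This follows from Lemma 3.4 and the formula $\partial_w^2\phi_\mu=\int\omega_2^2\,e^{\langle z,\omega\rangle}d\mu$.

(iii) The field $\partial_t$ is both a Killing field and the gradient of $u$, so it is parallel. On $\Sigma_\mu$, the Hessian of $u$ is therefore $\pm g_\lambda(\partial_t,N)$ times the second fundamental form, where $N$ is the unit normal. Since $\partial_t$ is lightlike, $|g_\lambda(\partial_t,N)|$ equals the length $1/\phi_\mu$ of its tangential part.

In the metric $\phi_\mu^2|dz|^2$, the Hessian of $u$ has eigenvalues $\pm|\nabla\log\phi_\mu|/\phi_\mu^2$, where $\nabla$ is the Euclidean gradient. So the principal curvatures are $\pm|\nabla\log\phi_\mu|/\phi_\mu$. Evaluating at $z=0$ gives the formula. The point masses at $(\pm1,0)$ attain the bound.

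(iv) We have
$$K=-\frac{\Delta\log\phi_\mu}{\phi_\mu^2}=-\frac{1-|\nabla\log\phi_\mu|^2}{\phi_\mu^2}.$$
The vector $\nabla\log\phi_\mu(z)$ is the barycentre of the probability measure $e^{\langle z,\omega\rangle}d\mu/\phi_\mu(z)$. Its length is $1$ if $\mu$ is a point mass, and less than $1$ otherwise. The only admissible point masses are those at $(\pm1,0)$, and their surfaces are incomplete by (i).

By the divergence theorem,
$$\frac1r\int_{|z|<r}|K|\,dA=\int_{S^1}\partial_r\log\phi_\mu(rv)\,dv .$$
The integrand is bounded by $1$ in absolute value, and it tends to $\max_{\omega\in C_\mu}\langle v,\omega\rangle$. By Cauchy's formula, the integral of this support function is the perimeter of $C_\mu$. □

**Example 3.8.** Give mass $1/4$ to each of the points $(\pm1,0)$ and $(0,\pm1)$. After the homothety with $c=2$, Eqs. (3.12) and (3.2) yield
$$s=e^{2u},\qquad x=e^u(w\cosh u+\sinh w),$$
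$$t=\tfrac34u+\tfrac18\sinh2u+\sinh u\cosh w-\tfrac12\sinh^2w-we^u\big(\tfrac12w\cosh u+\sinh w\big).$$
This is a complete, properly embedded maximal surface that is not helicoidal. Its metric is $(\cosh u+\cosh w)^2(du^2+dw^2)$.

**Remark 3.9.** Differentiating (3.7) in $w$ shows that $h$ is proportional to $\alpha s+\beta$. So the only normalized entire maximal graph in $\mathbb F_{\lambda_p}$ that is invariant under a screw motion of [4] has $h=s$. It is the graph $t=(s-1)/4-x^2/s$, its measure is the point mass at $(1,0)$, and it is incomplete. Thus the complete maximal surfaces form an infinite-dimensional family, and none of them is invariant under those screw motions.

Finally, we locate $\lambda_p$ among the power factors.

**Theorem 3.10.** *Let $\lambda=s^a$ on $J=(0,\infty)$, with $a\in\mathbb R$. Then $\mathbb F_\lambda$ contains a complete maximal surface if and only if $1/3\le a\le2/3$.*

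*Proof.* By (3.3), the length element of a line $w=\text{const}$ is $\frac12h\,s^{-3a}ds$.

Let $1/3\le a\le2/3$, and take the helicoidal graph (3.6) with $h=1+s$. The integral of $(1+s)s^{-3a}$ diverges at both ends. On a path of finite length, $s$ therefore stays in a compact subset of $J$, and then $w$ stays bounded. So the surface is complete.

Now let $a<1/3$ or $a>2/3$. By Theorem 3.3, it suffices to show that every entire maximal graph is incomplete. With $h$ as in Theorem 3.2, put
$$\bar h(s)=\int_{-\pi/2}^{\pi/2}h(s,w)\cos w\,dw .$$
Two integrations by parts give
$$\bar h''=m\big(\bar h-h(s,\tfrac\pi2)-h(s,-\tfrac\pi2)\big)\le m\bar h .$$
By variation of constants, $\bar h\le\chi$, where $\chi$ solves $\chi''=m\chi$ with the same Cauchy data as $\bar h$ at $s=1$.

If $a<1/3$, the end $0$ is not natural, so $\chi$ is bounded near $0$ by Lemma 2.1. Hence $\int_0^1\bar h\,s^{-3a}ds<\infty$. If $a>2/3$, the end $\infty$ is not natural, so $\chi=O(s)$ there. Hence $\int_1^\infty\bar h\,s^{-3a}ds<\infty$. In both cases Fubini's theorem gives a divergent path $w=\text{const}$ of finite length. □
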